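# Uniform CLT over solid classes for Markov chains with a countable state space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient conditions for a positive recurrent irreducible Markov chain on a countable space to satisfy the uniform CLT over a solid class, that is, a pointwise bounded class of integrable functions which is closed under domination. For reversible chains the criterion applies to every solid class, with no assumption on entropy, on moments of the envelope, or on the geometry of the class. For general chains it applies to solid classes which are $p$-concave for some finite $p$, and it contains Tsai's theorem for $\{f:|f|\le F\}$. An example shows that the criterion can fail when reversibility and concavity are both dropped.

## 1 Introduction

Let $\{X_i\}_{i\ge0}$ be a positive recurrent irreducible Markov chain on $S=\{1,2,\dots\}$, with invariant probability $\pi$ and any initial distribution. Let $P_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$. The *uniform CLT* holds over $\mathcal F\subseteq L^1(\pi)$ if $n^{1/2}(P_n-\pi)$ converges in law in $l^\infty(\mathcal F)$ to a tight Gaussian limit. Write $N_i$ for the $i$-th positive time at which the chain is in state 1, and
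$$m_{1,k}=E(\min\{n\ge1:X_n=k\}\mid X_0=1).$$

For independent observations and the class of all subsets of $S$, the Borisov–Durst theorem [6] gives the criterion $\sum_k\pi(k)^{1/2}<\infty$. Levental [12] extended it to Markov chains. Tsai [17, Theorem 2.7] then proved that the uniform CLT holds over $\{f:|f|\le F\}$, $F\not\equiv0$, if and only if
$$E(N_2-N_1)^2<\infty,\qquad E\Big(\sum_{N_1<j\le N_2}F(X_j)\Big)^2<\infty,\qquad \sum_kF(k)\pi(k)m_{1,k}^{1/2}<\infty. \tag{1}$$
He derived this from a similar theorem for regenerative processes. These results describe the empirical measure in one kind of norm, a weighted $l^1$ norm.

For other classes there are sufficient conditions based on uniform entropy [11], or on bracketing and mixing [5]. Regeneration also gives access to the CLT for independent Banach space valued variables; see Chen [2]. The classical criteria for type 2, cotype 2, $L^p$ and related spaces [8, 9, 16] need finite cotype, so they exclude, for instance, weighted supremum norms. Exact criteria are known for a single function of a general chain [1], and for classes of functions of a one-dimensional diffusion, where van der Vaart and van Zanten [18] showed that the existence of the Gaussian limit suffices.

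We treat *solid* classes. These are the classes for which the induced norm of a measure is a monotone function of the absolute values of its masses. They include the classes inducing weighted $l^p$ norms for $1\le p\le\infty$, and Orlicz, Lorentz and mixed norms. If the chain is reversible, we show that the uniform CLT holds over a solid class $\mathcal F$ if and only if $E(N_2-N_1)^2<\infty$, the limiting Gaussian field has vanishing tails in the induced norm, and
$$n^{-1/2}\sup_{f\in\mathcal F}\sum_{i=1}^n|f(X_i)|\,1\{m_{1,X_i}>n\}\to0\quad\text{in probability}. \tag{2}$$
Condition (2) involves no centering and no cancellation. It concerns only the states whose mean hitting time exceeds the sample size.

The same criterion holds without reversibility if $\mathcal F$ is $p$-concave for some $p<\infty$. The Gaussian condition then becomes
$$\sup_{f\in\mathcal F}\sum_k|f(k)|\pi(k)m_{1,k}^{1/2}<\infty. \tag{3}$$
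For 2-concave classes (3) implies (2). This recovers Tsai's theorem, without the middle condition in (1).

The $p$-concave case uses familiar lattice moment estimates. The main new result is the reversible case, which rests on an inequality with a universal constant for all monotone norms (Proposition 2.6). Its proof uses a discrete-time form of the second Ray–Knight theorem [7], Le Jan's loop ensembles [10], and Wilson's cycle popping [19]. Ding, Lee and Peres [4] used the Ray–Knight theorem in a related way to compare cover times with Gaussian suprema. Here the squared Gaussian term of that theorem also has to be controlled, and cycle popping lets us bound it by the visit counts of the chain itself.

Section 3 contains examples outside the reach of (1) and of bracketing. It also shows that for a non-reversible chain and a class which is not $p$-concave, our conditions are necessary but need not be sufficient. We give no characterization in that case.

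## 2 Main Results

Products, powers and inequalities of vectors are understood coordinatewise, and $1_{>K}$ is the indicator of $\{k:k>K\}$. Put $N_0=0$, $\tau=N_2-N_1$, $\mu=E\tau$, $l(n)=\max\{i:N_i\le n\}$, $m(k)=m_{1,k}$, and $D_n=\{k:m(k)>n\}$. Define
$$V_n(k)=\sum_{j=1}^n1_{\{k\}}(X_j),\qquad S_n=V_n-n\pi,\qquad \ell_i(k)=\sum_{N_i<j\le N_{i+1}}1_{\{k\}}(X_j).$$
The vectors $\ell=\ell_1,\ell_2,\dots$ are i.i.d. with mean $c=\mu\pi$. For an independent Poisson process $\nu_t$ of rate one, let
$$Y_r=\sum_{i=1}^r(\ell_i-c),\qquad L_t=\sum_{i=1}^{\nu_t}\ell_i.$$

Let $q(k)=P(\ell(k)\ge1)$, $g=c/q$ and $\omega=(E\ell^2)^{1/2}$. Given $\ell(k)\ge1$, the variable $\ell(k)$ is geometric with mean $g(k)$. The number of excursions from 1 needed to reach $k$ has mean $1/q(k)$. With Wald's identity, these facts give
$$1/q\le m\le\mu/q,\qquad c^2/q\le\omega^2\le2c^2/q. \tag{4}$$
Thus $\omega$ and $\pi m^{1/2}$ are comparable, with constants depending only on $\mu$. Also $\sum_kq(k)\le\mu$, so $S\setminus D_n$ is finite.

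If $E\tau^2<\infty$, the finite dimensional distributions of $n^{-1/2}S_n$ converge [3, §I.16] to those of the centered Gaussian field $G$ with
$$EG(j)G(k)=\mu^{-1}E\big[(\ell(j)-\tau\pi(j))(\ell(k)-\tau\pi(k))\big].$$
In particular, $n^{-1/2}(\mu l(n)-n)$ is then bounded in probability. We also use the centered Gaussian field $H$ with $EH(j)H(k)=E\ell(j)\ell(k)$.

**Definition 2.1.** A class $\mathcal F\subseteq L^1(\pi)$ is *solid* if its envelope is finite everywhere and not identically zero, and if $f\in\mathcal F$ and $|h|\le|f|$ imply $h\in\mathcal F$. For such a class put
$$\|v\|=\sup_{f\in\mathcal F}\sum_k|f(k)v(k)|\in[0,\infty].$$
The class is *$p$-concave*, $1\le p<\infty$, if there is $M<\infty$ such that
$$\Big(\sum_i\|v_i\|^p\Big)^{1/p}\le M\Big\|\Big(\sum_i|v_i|^p\Big)^{1/p}\Big\|$$
for all finite families of finitely supported vectors.

For example, $\{f:|f|\le F\}$ is 2-concave by Minkowski's inequality.

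The functional $\|v\|$ increases with $|v|$, and it is the supremum of $\|v1_A\|$ over finite sets $A$. We often use two consequences of Jensen's inequality: $\|E|\xi|\|\le E\|\xi\|$, and adding an independent centered vector does not decrease an expected norm. For a $p$-concave class, approximation by simple random vectors gives
$$E\|\xi\|\le M\|(E|\xi|^p)^{1/p}\|. \tag{5}$$

**Theorem 2.2.** *Let $\mathcal F$ be solid. Suppose that the chain is reversible, or that $\mathcal F$ is $p$-concave for some $p<\infty$. Then the uniform CLT holds over $\mathcal F$ if and only if $E\tau^2<\infty$,*
$$E\|G1_{>K}\|\to0\quad\text{as }K\to\infty, \tag{6}$$
*and*
$$n^{-1/2}\|V_n1_{D_n}\|\to0\quad\text{in probability}. \tag{7}$$
*The three conditions are necessary for every solid class, without reversibility or concavity.*

**Remark.** Condition (7) is (2) in the present notation. Condition (6) says that $G$ takes values in the closure of the finitely supported vectors.

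**Proof of Theorem 2.2.** We begin with three lemmas which use neither reversibility nor concavity.

**Lemma 2.3.** *The uniform CLT holds over $\mathcal F$ if and only if $E\tau^2<\infty$ and*
$$\lim_{K\to\infty}\limsup_{n\to\infty}P(\|S_n1_{>K}\|>\varepsilon\sqrt n)=0\quad\text{for all }\varepsilon>0. \tag{8}$$
*In that case (6) holds.*

*Proof.* Suppose that $\|\pi1_{>K}\|\ge\delta>0$ for all $K$. Since $V_n$ has finite support, $\|S_n1_{>K}\|\ge n\delta$ for all $n$ and $K$. Both (8) and the uniform CLT then fail. So we may assume $\|\pi1_{>K}\|\to0$.

Ignore the coordinates where the envelope vanishes. Then $S_n$ belongs to the separable Banach space $\mathbb B=\{v:\|v1_{>K}\|\to0\}$. By solidity, $v\mapsto(\sum_kf(k)v(k))_{f\in\mathcal F}$ embeds $\mathbb B$ isometrically in $l^\infty(\mathcal F)$. Hence the uniform CLT is the CLT in $\mathbb B$.

If $E\tau^2<\infty$ and (8) holds, finite dimensional convergence shows that the laws of $n^{-1/2}S_n$ are Cauchy in the Prokhorov metric. They therefore converge, and the limit is Gaussian.

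Conversely, assume the uniform CLT. The class contains $\{f:|f|\le a1_{\{k\}}\}$ for some $k$ and some $a>0$, so Tsai's criterion (1) gives $E\tau^2<\infty$. The limit is a version of $G$ with values in $\mathbb B$. Now (8) follows from the portmanteau theorem, and (6) follows from Fernique's theorem and dominated convergence. ∎

**Lemma 2.4.** *If $E\tau^2<\infty$, then (6) is equivalent to $E\|H1_{>K}\|\to0$. These conditions imply*
$$\|\omega1_{>K}\|\to0,\qquad\|\pi1_{>K}\|\to0,\qquad\sqrt n\,\|\pi1_{D_n}\|\to0. \tag{9}$$

*Proof.* Let $(H,\chi)$ be centered Gaussian with the second moments of $(\ell,\tau)$. Then $H-\chi\pi$ has the law of $\sqrt\mu\,G$. Moreover,
$$EH(k)^2\ge\pi(k)^2,\qquad \mu EG(k)^2\ge(1-q(k))\pi(k)^2,\qquad q(k)\to0.$$
By Jensen's inequality, either condition implies $\|\pi1_{>K}\|\to0$, and hence implies the other. Next, $\|\omega1_{>K}\|\le2E\|H1_{>K}\|$. Finally, $\sqrt n\,\pi\le\pi m^{1/2}$ on $D_n$, and for each $K$ we have $D_n\subseteq\{k>K\}$ for large $n$. So the last assertion follows from (4). ∎

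For $j\ge0$ let $B_j=\{k>1:2^{j-1}<m(k)\le2^j\}$. This set is finite, and $q\ge2^{-j}$ on it.

**Lemma 2.5.** *If (7) holds, then $\rho_j:=2^{-j/2}E\|L_{2^j}1_{B_j}\|\to0$.*

*Proof.* Put $r=2^j$, $n=r/2$ and $B=B_j\subseteq D_n$. With probability tending to one, the first $\lfloor n/(2\mu)\rfloor$ blocks are completed by time $n$. The first $2r$ blocks are covered by a bounded number of groups of that size. So (7) provides numbers $b=b_j=o(2^{j/2})$ such that
$$P(\|(\ell_1+\dots+\ell_{2r})1_B\|>b)\le1/4.$$

For $x\in B$, let $U_x$ count the visits of the chain started at $x$, from time 0 until its $r$-th visit to state 1. The first $r$ blocks contain $x$ with probability at least $1-e^{-1}>1/2$. The strong Markov property at the first such visit gives
$$P(\|U_x1_B\|>b)\le1/2\qquad(x\in B).$$
In particular, $\|1_{\{x\}}\|\le b$.

Cut the path of the first $r$ blocks into consecutive pieces, closing a piece as soon as the norm of its visit counts in $B$ exceeds $b$. Each closed piece has norm at most $2b$, and the remainder has norm at most $b$. By the strong Markov property at its first visit to $B$, a new piece is closed with conditional probability at most $1/2$. The expected number of closed pieces is thus at most one, and $E\|(\ell_1+\dots+\ell_r)1_B\|\le3b$. It follows that
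$$E\|L_r1_B\|\le3b\,E\lceil\nu_r/r\rceil\le6b.\qquad∎$$

The next inequality is the main step.

**Proposition 2.6.** *Let $A\subseteq S\setminus\{1\}$ be a finite set, partitioned into $A_0,\dots,A_J$ with $q\ge2^{-j}$ on $A_j$. Put $t=2^J$ and $a_j=E\|L_{2^j}1_{A_j}\|$. If the chain is reversible, then*
$$E\|(L_t-tc)1_A\|\le C\sqrt t\,E\|H1_A\|+C\sum_{j=0}^J(J-j+1)a_j, \tag{10}$$
*with a universal constant $C$. If $\mathcal F$ is $p$-concave, then (10) holds for every chain, with $C$ depending only on $p$ and $M$.*

*Proof.* Consider first the $p$-concave case. For $k\in A$ we have $tq(k)\ge1$. For $r\ge2$, the $r$-th cumulant of $L_t(k)$ is therefore
$$tE\ell(k)^r\le r!\,tq(k)g(k)^r\le r!\,(t\omega(k)^2)^{r/2}.$$
Expressing an even central moment through cumulants gives $(E|L_t-tc|^p)^{1/p}\le C_p\sqrt t\,\omega$ on $A$. Now use (5) and $\|\omega1_A\|\le2E\|H1_A\|$.

For the rest of this proof the chain is reversible, and all vectors and matrices are indexed by $A$. Let $Q(x,y)$ be the probability that, starting from $x$, the next visit to $A\cup\{1\}$ is at $y$. The matrix $Q$ is substochastic, has spectral radius less than one, and satisfies $c(x)Q(x,y)=c(y)Q(y,x)$. For a matrix $T$ write
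$$\tilde T(x,y)=c(x)^{1/2}T(x,y)c(y)^{-1/2}.$$
Then $\tilde Q$ is symmetric. Put $R=Q^2$, so that $\tilde R$ is positive semidefinite.

The visits of a block to $A$ form a killed trajectory with kernel $Q$. Since $E\ell=c$, its initial subprobability is the row vector $c(I-Q)$. Counting ordered pairs of visits gives
$$E\ell(x)\ell(y)=\sqrt{c(x)c(y)}\,\big(2(I-\tilde Q)^{-1}-I\big)(x,y). \tag{11}$$

Let $\Lambda_s$ be the visit counts of a Poisson family of killed $R$-trajectories whose starting points have intensity $sc(I-R)$. Split each trajectory contributing to $L_s$ into its even and its odd positions, and let a fair coin decide which part is called the first. The first parts form a Poisson family of $R$-trajectories with starting intensity $\frac s2c(I-Q)(I+Q)$, and so do the second parts. Thus $L_s$ is a sum of two dependent vectors, each distributed as $\Lambda_{s/2}$. Consequently,
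$$E\|L_t-tc\|\le2E\|\Lambda_t-tc\|,\qquad E\|\Lambda_{r2^j}1_{A_j}\|\le2ra_j\quad(r=1,2,\dots). \tag{12}$$

We estimate $\Lambda_t-tc$ with four lemmas. For a positive semidefinite matrix $\Sigma$, put $\gamma(\Sigma)=E\|\sqrt c\,\eta\|$, where $\eta\sim N(0,\Sigma)$. This quantity increases with $\Sigma$ in the positive semidefinite order. For $z\in[0,1]^A$ write $Z=\operatorname{diag}(z)$ and $z^v=\prod_xz(x)^{v(x)}$.

**Lemma 2.7.** $\gamma((I-\tilde R)^{-1})\le6E\|H1_A\|$.

*Proof.* Put $\Gamma=(I-\tilde Q)^{-1}$. We first use the loop representation of squared Gaussian fields [10]. Let $(T,\alpha)$ be $(Q,1)$ or $(R,\frac12)$. Take a Poisson process of rooted closed walks $(x_0,\dots,x_{n-1})$, $n\ge1$, with intensity
$$\frac\alpha n\,T(x_0,x_1)\cdots T(x_{n-1},x_0).$$
Its visit counts $w^T$ satisfy
$$Ez^{w^T}=\exp\Big(\alpha\sum_{n\ge1}\frac{\operatorname{tr}(ZT)^n-\operatorname{tr}T^n}{n}\Big)=\Big(\frac{\det(I-T)}{\det(I-ZT)}\Big)^\alpha.$$
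Given $w^T$, let $W^T(x)$ be independent gamma variables with shape $w^T(x)+\alpha$ and scale one. Taking $z=(1+v)^{-1}$ with $v\ge0$, we get
$$Ee^{-\langle v,W^T\rangle}=\det\big(I+\operatorname{diag}(v)(I-\tilde T)^{-1}\big)^{-\alpha}.$$
So $2W^R$ is distributed as the square of an $N(0,(I-\tilde R)^{-1})$ vector. Likewise $2W^Q$ is distributed as $\eta_1^2+\eta_2^2$, with $\eta_1,\eta_2$ independent $N(0,\Gamma)$ vectors.

In the process for $(Q,1)$, keep only the walks of even length, and only their even positions. The result is the process for $(R,\frac12)$. We can therefore couple so that $w^R\le w^Q$, and then so that $W^R\le W^Q$. This proves
$$\gamma((I-\tilde R)^{-1})\le2\gamma(\Gamma).$$

Next we use Lovász's partition argument [13]. Split $A$ into two parts so as to minimize the sum of $c(x)Q(x,y)$ over pairs $x\ne y$ lying in the same part. Let $B$ be either part. Moving a single point cannot decrease the sum, so
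$$\sum_{y\in B\setminus\{x\}}Q(x,y)\le\tfrac12\qquad(x\in B).$$
The off-diagonal part of $\tilde Q_{BB}$ thus has spectral radius at most $\frac12$. Its diagonal is nonnegative, so $(I-\tilde Q)_{BB}\preceq\frac32I$. Hence
$$\Gamma_{BB}\succeq\big((I-\tilde Q)_{BB}\big)^{-1}\succeq\tfrac23I,\qquad\text{and so}\qquad(2\Gamma-I)_{BB}\succeq\tfrac12\Gamma_{BB}.$$
By (11), adding the contributions of the two parts gives $\gamma(\Gamma)\le2\sqrt2\,E\|H1_A\|$. Since $4\sqrt2<6$, the lemma follows. ∎

**Lemma 2.8.** *There is a random vector $u$ with nonnegative integer coordinates such that*
$$Ez^u=\frac{\det(I-R)}{\det(I-ZR)},\qquad E\|u1_{A_j}\|\le80a_j\quad(0\le j\le J). \tag{13}$$

*Proof.* Add a cemetery $\partial$. At each $x\in A$ place an infinite stack of independent cards. A card points to $y\in A$ with probability $R(x,y)$, and otherwise to $\partial$. If some top cards form a directed cycle, possibly of length one, *popping* the cycle means discarding these cards. Wilson's theorem [19] states that almost surely the popping terminates, the set of discarded cards does not depend on the order of popping, and the final top cards form a spanning tree directed towards $\partial$. Let $u(x)$ be the number of cards discarded at $x$.

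We first compute the law of $u$; compare Marchal [15]. Call a family $h$ of finite initial segments of the stacks *removable* if successive poppings can discard exactly $h$. The procedure discards $h$ and ends with the tree $\mathcal T$ precisely when the stacks begin with $h$ followed by $\mathcal T$. This event has probability $w(h)w(\mathcal T)$, where $w$ denotes the product of the card probabilities, and it puts no restriction on deeper cards. Therefore $u$ is independent of the stacks left after popping.

The matrix-tree theorem gives $\sum_{\mathcal T}w(\mathcal T)=\det(I-R)$, so $\sum_hw(h)=1/\det(I-R)$. Apply the same identity to $ZR$. No card of $h$ points to $\partial$, so its weight is multiplied by $z^{u}$, where $u$ counts the cards of $h$. This proves the first formula in (13). Differentiation gives $Eu=g_R-1$, where
$$g_R(x):=(I-R)^{-1}(x,x)\le(I-Q)^{-1}(x,x)=g(x).$$

Now place particles on $A$ with Poisson intensity $sc(I-R)$, independently of the stacks. Move them one after another, each until it reaches $\partial$. At every step the particle follows the top card at its position and discards that card. Let $v$ be the visit counts obtained from the original stacks, so that $v$ has the law of $\Lambda_s$. Let $v'$ be the visit counts obtained from the stacks left after popping. Then $v'$ is independent of $u$. We claim that
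$$v'\le v\le v'+u,\qquad v(x)=v'(x)+u(x)\ \text{ whenever }v'(x)\ge1. \tag{14}$$

Consider the popping of one cycle. If no particle reaches the cycle, the two runs coincide and have no visits on it. Otherwise, in the unpopped stacks, the first particle to reach the cycle goes round it once and returns to its entry point. From then on the two runs coincide. So (14) holds for one popping, with $u$ the indicator of the cycle. Visit counts can only decrease under successive poppings, and (14) follows by induction.

Take $s=20\cdot2^j$ and $x\in A_j$. Then $Ev(x)=sc(x)\ge20g_R(x)$. As in (11), $\operatorname{Var}v(x)=sc(x)(2g_R(x)-1)$. By (14) and the inequalities of Chebyshev and Markov,
$$P(v'(x)=0)\le P(v(x)\le u(x))\le P\big(v(x)\le\tfrac12sc(x)\big)+P\big(u(x)>\tfrac12sc(x)\big)\le\frac{10g_R(x)}{sc(x)}\le\frac12.$$
Since $v\ge u1_{\{v'\ge1\}}$ and $v'$ is independent of $u$, we obtain $E(v\mid u)\ge u/2$ on $A_j$. Jensen's inequality and (12) now give
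$$E\|u1_{A_j}\|\le2E\|\Lambda_s1_{A_j}\|\le80a_j.\qquad∎$$

For a nonnegative random vector $\theta$, let $\Pi(\theta)$ have conditionally independent Poisson coordinates with means $\theta(x)$, and put $\bar\Pi(\theta)=\Pi(\theta)-\theta$. The matrix $\Theta=\tilde R(I-\tilde R)^{-1}$ is positive semidefinite; this is why we passed from $Q$ to $Q^2$. Let $\zeta=(\zeta_1+i\zeta_2)/\sqrt2$, where $\zeta_1,\zeta_2$ are independent $N(0,\Theta)$ vectors.

The next identity is a discrete-time analogue of the second Ray–Knight theorem [7]. For $s=0$ it is the Cox representation of a boson process [14].

**Lemma 2.9.** *If $u$ is taken independent of $\Lambda_s$, then $\Lambda_s+u$ has the law of $\Pi(|\sqrt{sc}+\zeta|^2)$, for every $s\ge0$.*

*Proof.* Put $D=I-Z$. Let $\phi(x)$ be the generating function of the visit counts of one $R$-trajectory started at $x$. Then $\phi=Z(\mathbf 1-R\mathbf 1)+ZR\phi$, so $\mathbf 1-\phi=(I-ZR)^{-1}D\mathbf 1$. We also have $I-Z\tilde R=(I+D\Theta)(I-\tilde R)$. Hence
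$$Ez^{\Lambda_s}=\exp\big(-sc(I-R)(\mathbf 1-\phi)\big)=\exp\big(-s\langle\sqrt c,(I+D\Theta)^{-1}D\sqrt c\rangle\big),$$
and $Ez^u=\det(I+D\Theta)^{-1}$. By the Gaussian integral formula, the product of these two expressions equals
$$E\exp\Big(-\sum_x(1-z(x))\,|\sqrt{sc(x)}+\zeta(x)|^2\Big).$$
This is the generating function of $\Pi(|\sqrt{sc}+\zeta|^2)$. ∎

**Lemma 2.10.** *With a universal constant $C$,*
$$E\|\bar\Pi(tc)\|\le C\sqrt t\,\gamma(I)+3\sum_{j=0}^J(J-j+3)\,E\|\Pi(2^jc)1_{A_j}\|.$$

*Proof.* Fix $x\in A_j$. Put $\theta=2^jc(x)\ge1$, $\lambda=tc(x)$ and $\kappa=J-j+3$. For a Poisson variable $W$ with mean $\lambda$,
$$|W-\lambda|\le W'+W'',\qquad W'=|W-\lambda|1_{\{W\le8\lambda\}},\qquad W''=W1_{\{W>8\lambda\}}.$$
Since $W'\le7\lambda$, Bernstein's inequality gives $P(W'\ge y)\le2e^{-y^2/(7\lambda)}$ for all $y>0$. So $W'$ is stochastically dominated by $C\sqrt\lambda(1+|\xi|)$, with $\xi$ standard normal.

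We show that $W''$ is stochastically dominated by $\kappa(\Pi(\theta)+2\theta)$. It suffices to compare the tails at levels $y\ge8\lambda$ with $y>2\kappa\theta$. For such $y$ we have $r=\lfloor y/\kappa\rfloor\ge\theta$, and
$$P\big(\kappa(\Pi(\theta)+2\theta)\ge y\big)\ge P(\Pi(\theta)=r)\ge\Big(\frac{\theta}{er}\Big)^r\ge\exp\Big(-\frac y\kappa\log\frac{ey}\theta\Big).$$
Since $\log(y/(e\lambda))\ge1$,
$$\log\frac{ey}\theta=\log\frac y{e\lambda}+2+(J-j)\log2\le\kappa\log\frac y{e\lambda}.$$
The probability above is therefore at least $(e\lambda/y)^y$, which bounds $P(W\ge y)$ by Chernoff's inequality.

The coordinates are independent, so each of the two dominations can be realized for all $x$ at once. Take expected norms, and absorb the deterministic terms by Jensen's inequality. ∎

We now finish the proof of Proposition 2.6. Put $\theta=|\sqrt{tc}+\zeta|^2$. Lemma 2.9 with $s=0$ shows that $u$ has the law of $\Pi(|\zeta|^2)$, and hence $E\||\zeta|^2\|\le E\|u\|$. By Lemma 2.9 and Jensen's inequality,
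$$E\|\Lambda_t-tc\|\le E\|\Pi(\theta)-E\theta\|\le E\|\bar\Pi(\theta)\|+E\|\theta-E\theta\|.$$
Expanding the square gives
$$E\|\theta-E\theta\|\le\sqrt{2t}\,\gamma(\Theta)+2E\|u\|.$$
Also $\theta\le2tc+2|\zeta|^2$. Increasing the means adds a conditionally independent centered vector to $\bar\Pi$, so
$$E\|\bar\Pi(\theta)\|\le2E\|\bar\Pi(tc)\|+2E\|\bar\Pi(|\zeta|^2)\|\le2E\|\bar\Pi(tc)\|+4E\|u\|.$$
Thus
$$E\|\Lambda_t-tc\|\le2E\|\bar\Pi(tc)\|+\sqrt{2t}\,\gamma(\Theta)+6E\|u\|. \tag{15}$$

For $s=2^j$ we have $sc\le2|\sqrt{sc}+\zeta|^2+2|\zeta|^2$. Lemma 2.9, (12) and (13) therefore yield
$$E\|\Pi(2^jc)1_{A_j}\|\le2E\|\Lambda_{2^j}1_{A_j}\|+4E\|u1_{A_j}\|\le324a_j.$$
Both $I$ and $\Theta$ are at most $I+\Theta=(I-\tilde R)^{-1}$, so Lemma 2.7 bounds $\gamma(I)$ and $\gamma(\Theta)$ by $6E\|H1_A\|$. Finally, $E\|u\|\le80\sum_ja_j$. Inserting these bounds and Lemma 2.10 in (15), and using (12), we obtain (10). ∎

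*Sufficiency in Theorem 2.2.* Assume $E\tau^2<\infty$, (6) and (7). We verify (8). Fix $K\ge1$ and let $A=\{k>K:m(k)\le n\}$. Then
$$\|S_n1_{>K}\|\le\|S_n1_A\|+\|V_n1_{D_n}\|+n\|\pi1_{D_n}\|.$$
By (7) and (9), the last two terms are $o(\sqrt n)$ in probability. On $\{N_1\le n\}$ we have $\sum_{i=1}^{l(n)-1}\ell_i\le V_n\le\sum_{i=0}^{l(n)}\ell_i$, and hence
$$\|S_n1_A\|\le\|\ell_0\|+2\max_{r\le n}\|Y_r1_A\|+(|\mu l(n)-n|+\mu)\|\pi1_{>K}\|. \tag{16}$$
After division by $\sqrt n$, the first and third terms vanish in probability as $n\to\infty$ and then $K\to\infty$.

The sequence $\|Y_r1_A\|$ is a submartingale. By Doob's inequality it remains to show that
$$\lim_{K\to\infty}\limsup_{n\to\infty}n^{-1/2}E\|Y_n1_A\|=0. \tag{17}$$
Choose $t=2^J$ with $n\le t<2n$. Since $Y_{\nu_t}=L_t-\nu_tc$,
$$P(\nu_t\ge t)\,E\|Y_n1_A\|\le E\|Y_{\nu_t}1_A\|\le E\|(L_t-tc)1_A\|+\sqrt t\,\|c1_A\|,$$
and $P(\nu_t\ge t)$ is bounded away from zero. Proposition 2.6 with $A_j=A\cap B_j$ gives
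$$n^{-1/2}E\|Y_n1_A\|\le C\Big(E\|H1_{>K}\|+\|c1_{>K}\|+\sum_{j=0}^J(J-j+1)2^{-(J-j)/2}\rho_j\Big).$$
The sum tends to zero as $n\to\infty$, by Lemma 2.5. The other terms tend to zero as $K\to\infty$, by Lemma 2.4. This proves (17), and Lemma 2.3 gives the uniform CLT.

*Necessity in Theorem 2.2.* By Lemma 2.3, the uniform CLT implies $E\tau^2<\infty$, (6) and (8). For each $K$ we have $D_n\subseteq\{k>K\}$ for large $n$, so (8) gives $n^{-1/2}\|S_n1_{D_n}\|\to0$ in probability. Since $V_n=S_n+n\pi$, (7) follows from (9). Neither reversibility nor concavity was used here. ∎

For $p$-concave classes the Gaussian condition can be read off the hitting times.

**Theorem 2.11.** *Let $\mathcal F$ be solid and $p$-concave for some $p<\infty$. The chain need not be reversible. The uniform CLT holds over $\mathcal F$ if and only if $E\tau^2<\infty$, (2) and (3) hold. If $\mathcal F$ is 2-concave, then (2) may be omitted.*

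*Proof.* By (4), condition (3) means $\|\omega\|<\infty$. This follows from (6) by Lemma 2.4.

Conversely, suppose $\|\omega\|<\infty$. Then $\|\omega1_{>K}\|\to0$. Otherwise there would be infinitely many disjoint finite sets on each of which $\omega$ has norm at least some $\delta>0$, and concavity would give $r^{1/p}\delta\le M\|\omega\|$ for every $r$. By (5),
$$E\|H1_{>K}\|\le C_pM\|\omega1_{>K}\|\to0.$$
So (6) holds, and the first assertion follows from Theorem 2.2.

If $p=2$, then (5) gives
$$E\|Y_n1_B\|\le M\sqrt n\,\|\omega1_B\|\qquad(B\subseteq S). \tag{18}$$
Take $B=D_n$, and use $V_n\le\ell_0+Y_n+nc$ and (9). This yields (7). ∎

**Remark.** For $\mathcal F=\{f:|f|\le F\}$, Theorem 2.11 is (1) without its middle condition.

The argument also covers Tsai's theorem for regenerative processes [17, Theorem 2.2]. Once $E\tau^2<\infty$ is assumed, Lemma 2.3, (16) and (18) use only regeneration. Taking $A=\{k>K\}$ shows that $\|\omega\|<\infty$ is sufficient for the uniform CLT over any 2-concave solid class. It is also necessary. Indeed, the uniform CLT gives $\|\pi\|<\infty$ and $E\|G\|<\infty$, while $\omega\le(\mu EG^2)^{1/2}+(E\tau^2)^{1/2}\pi$. This special case is in essence the cotype 2 CLT [9, Chapter 10] applied to the blocks.

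For reversible chains the criterion also has a quantitative form.

**Theorem 2.12.** *Let the chain be reversible and let $\mathcal F$ be solid. Put $E_t=\{k>1:tq(k)<1\}$. Then the two quantities*
$$\sup_{t>0}t^{-1/2}E\|(L_t-tc)1_{>1}\|\qquad\text{and}\qquad E\|H1_{>1}\|+\sup_{t>0}t^{-1/2}E\|L_t1_{E_t}\|$$
*are comparable, with universal constants.*

*Proof.* Let $\rho$ denote the last supremum. The coordinates in $E_t$ contribute at most $2\rho$ to the first quantity. The remaining coordinates form the finite set $A=\{k>1:tq(k)\ge1\}$, which is empty if $t<1$. For $t\ge1$, choose $J$ with $t\le2^J<2t$, and let $A_j=\{k\in A:2^{-j}\le q(k)<2^{1-j}\}$. Then $A_j\subseteq E_{2^{j-1}}$, so $a_j\le2^{(j+1)/2}\rho$. Since $E\|(L_s-sc)1_A\|$ increases with $s$, (10) gives the upper bound.

For the lower bound, the finite dimensional CLT and Fatou's lemma show that the first quantity is at least $E\|H1_{>1}\|$. For $k\in E_t$ we have $P(L_t(k)=0)\ge e^{-1}$, so $tc(k)\le eE|L_t(k)-tc(k)|$. Jensen's inequality then gives
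$$E\|L_t1_{E_t}\|\le(1+e)E\|(L_t-tc)1_{E_t}\|.\qquad∎$$

## 3 Comparison with envelope and mixing results

Tsai's theorem applies to a class with envelope $F$ by enlarging it to $\{f:|f|\le F\}$, and (1) forces $F\in L^2(\pi)$. The theorem of Doukhan, Massart and Rio [5] requires finite bracketing numbers in a norm which dominates the $L^2(\pi)$ norm, so it also forces $F\in L^2(\pi)$. In the first two examples we obtain exact conditions which allow $F\notin L^2(\pi)$. The third example shows that the hypothesis of Theorem 2.2 cannot be removed.

**Example 3.1.** Consider the chain of [17, Example 2.9]. It moves from $k$ to $k+1$ with probability $(k/(k+1))^s$, and otherwise to 1. Take $s>2$, so that $E\tau^2<\infty$. Here $q(k)=c(k)=\omega(k)^2=k^{-s}$. For $F>0$ and $1\le p<\infty$, let
$$\mathcal F=\{f:\|f/F\|_{l^{p'}}\le1\},\qquad 1/p+1/p'=1.$$
This class is $p$-concave and has envelope $F$.

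As a sequence in $k$, the ratio $\sum_{i=1}^n\ell_i(k)/(nc(k))$ is a nonnegative martingale with mean one. Its supremum is therefore bounded in probability, uniformly in $n$, and (9) implies (7). By Theorem 2.11, the uniform CLT holds if and only if
$$\sum_k\big(F(k)k^{-s/2}\big)^p<\infty.$$
Condition (1) requires this series to converge with exponent 1, and bracketing requires it to converge with exponent 2. For $p>2$ our condition is strictly weaker than both.

**Example 3.2.** Consider the reversible walk on the rooted binary tree in which the edges between depths $d$ and $d+1$ have conductance $\beta^{-d}$, where $\beta>2$. The root is state 1. The depth has negative drift, so $E\tau^2<\infty$. At depth $d$, both $\pi$ and $q$ are of order $\beta^{-d}$, and $g$ is bounded. For a bounded positive sequence $b_d$, put $F=b_d(\beta/2)^{d/2}$ at depth $d$, and let
$$\mathcal F=\{y1_{\{x\}}:x\in S,\ |y|\le F(x)\}. \tag{19}$$
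Then $\|v\|=\sup_xF(x)|v(x)|$, and $\mathcal F$ is not $p$-concave for any finite $p$. We show that the uniform CLT holds if and only if $b_d\to0$.

The expected maximum of $F|H|$ at depth $d\ge1$ is $O(2^{-d/2}\sqrt d)$, so (6) always holds. For $x\in D_n$ we have $nq(x)\le\mu$. The exponential moments of the geometric distribution then give
$$P\Big(\sum_{i=1}^n\ell_i(x)>y\Big)\le Cnq(x)e^{-y/C}\qquad(y>0).$$
Put $y_d=n(2/\beta)^d$, and let $b_n^*$ be the supremum of $b_d$ over the depths which meet $D_n$. Summing over $x$, we get
$$P\Big(\Big\|\sum_{i=1}^n\ell_i1_{D_n}\Big\|>\varepsilon\sqrt n\Big)\le C\sum_dy_d\exp\Big(-\frac{\varepsilon\sqrt{y_d}}{Cb_n^*}\Big)\le C'(b_n^*/\varepsilon)^2.$$
Hence $b_d\to0$ implies (7).

Conversely, a block reaches depth $d$ with probability of order $(2/\beta)^d$. So by time $n=\lceil(\beta/2)^d\rceil$ the chain has reached depth $d$ with probability bounded away from zero. For large $d$ this whole level lies in $D_n$. Thus (7) forces $b_d\to0$.

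By comparison, $F\in L^2(\pi)$ means $\sum_db_d^2<\infty$. The case $b_d\equiv1$ shows that (7) cannot be omitted from Theorem 2.2.

**Example 3.3.** For $j\ge1$ put
$$w_j=4^j,\qquad h_j=w_j^2,\qquad M_j=w_j^{h_j},\qquad r_j=e^{-M_j}.$$
The state space consists of state 1 and disjoint sets $U_j$. The set $U_j$ has $M_j$ layers of $w_j$ states each. From state 1 the chain enters $U_j$ with probability $r_j$, and with the remaining probability it stays at 1. After entering $U_j$ it passes through the layers in order, choosing a uniform state independently in each layer, and then returns to 1. In particular $Ee^{\tau/2}<\infty$. Let $\mathcal F$ be the class (19), with $F(1)=1$ and $F=(r_jh_j)^{-1/2}$ on $U_j$.

On $U_j$ we have $\omega^2=q=r_j/w_j$. Hence
$$E\|H1_{U_j}\|\le\Big(\frac{2\log(2M_jw_j)}{h_jw_j}\Big)^{1/2}\le2\Big(\frac{\log w_j}{w_j}\Big)^{1/2}.$$
These bounds are summable, so (6) holds.

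By (4), $U_j$ meets $D_n$ only if $n<\mu w_j/r_j$. In that case
$$n^{-1/2}E\Big\|\sum_{i=1}^n\ell_i1_{U_j}\Big\|\le(nr_j/h_j)^{1/2}\le\sqrt\mu\,2^{-j}.$$
Each fixed $U_j$ is disjoint from $D_n$ for large $n$, so (7) holds.

Now take $n_j=\lceil2\mu h_j/r_j\rceil$. With probability tending to one, the chain completes $h_j$ passages through $U_j$ by time $n_j$. In a given layer, the first $h_j$ passages all choose the same state with probability $w_j^{1-h_j}$. This happens in at least one layer with probability at least $1-e^{-w_j}$. At such a state $V_{n_j}\ge h_j$, whereas $n_j\pi\le3h_j/w_j$. So, with probability tending to one,
$$n_j^{-1/2}\|S_{n_j}1_{U_j}\|\ge\Big(1-\frac3{w_j}\Big)\Big(\frac{h_j}{r_jn_j}\Big)^{1/2}\longrightarrow(2\mu)^{-1/2}.$$
Thus (8) fails. All three conditions of Theorem 2.2 hold for this non-reversible chain, but the uniform CLT does not.
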